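# Beyond CVaR: The Best Uncertainty Set for Independent Uncertainties Loses a Factor of Two at Small Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much conservatism is unavoidable when an ambiguous linear chance constraint is replaced by a robust counterpart. The uncertainties are independent, have zero mean, and are described by upper bounds on quantities such as supports, variances and forward and backward deviations. Conservatism is the factor by which the safety margin is inflated at the same risk level $\epsilon$. We show that the best factor that can be guaranteed, over all dimensions and all such data, tends to exactly 2 as $\epsilon\to0$, and that an explicit uncertainty set attains it. Sets derived from conditional value-at-risk (CVaR) cannot attain it: their best asymptotic factor lies between $67/33$ and 3. The five-bound set of Chen, Sim, Sun and Teo can lose a factor of order $1/\sqrt{\epsilon\ln(1/\epsilon)}$. For every $\epsilon\le0.01$, we give a simpler approximation with factor at most 12. In the same range, exactly evaluated scaled CVaR has factor at most 10 for joint chance constraints with any number of rows and positive margins.

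## 1 Introduction

Consider a linear constraint whose data depend on primitive uncertainties $\tilde{\boldsymbol z}\in\Re^N$, with a law known only to belong to a family $\mathcal F$. The ambiguous chance constraint

$$\mathrm P(y_0+\boldsymbol y'\tilde{\boldsymbol z}\le0)\ge1-\epsilon\qquad\forall\,\mathrm P\in\mathcal F\tag{1}$$

is generally not convex in $(y_0,\boldsymbol y)$. Robust optimization replaces it by $y_0+h_{\mathcal U}(\boldsymbol y)\le0$, where $h_{\mathcal U}(\boldsymbol y)=\sup_{\boldsymbol z\in\mathcal U}\boldsymbol y'\boldsymbol z$ for an uncertainty set $\mathcal U$.

Chen, Sim, Sun and Teo [5] gave a general recipe for $\mathcal U$. A suitable bound on $\mathrm E((\cdot)^+)$ yields a bound on CVaR, which is the support function of a set. Applying the recipe to five bounds from Chen and Sim [4], they obtained a set that uses supports, covariances and the deviation measures of Chen, Sim and Sun [6]. We ask how far this set, and the recipe itself, can be improved when the uncertainties are independent.

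For the families studied here, (1) is equivalent to $y_0+v_\epsilon(\boldsymbol y)\le0$, where

$$v_\epsilon(\boldsymbol y)\triangleq\min\{t\ge0:\ \mathrm P(\boldsymbol y'\tilde{\boldsymbol z}>t)\le\epsilon\ \ \forall\,\mathrm P\in\mathcal F\}$$

is the worst case value-at-risk. A set of decisions is *safe* if all its points satisfy (1). It has *factor* $\kappa$ if it also contains every $(y_0,\boldsymbol y)$ with $y_0+\kappa v_\epsilon(\boldsymbol y)\le0$. For a robust counterpart this means $v_\epsilon\le h_{\mathcal U}\le\kappa v_\epsilon$.

Without independence, CVaR often loses nothing. Zymler, Kuhn and Rustem [16] proved exactness under mean and covariance information, and Pesenti, Wang and Wang [15] explain such results by the freedom to collapse a tail to its conditional mean. Collapsing the tail of a sum destroys independence, so this argument is unavailable here.

For independent uncertainties, Nemirovski and Shapiro [14] developed the Bernstein approximation; see also Ben-Tal, El Ghaoui and Nemirovski [1]. They also showed that CVaR is the best approximation obtained from a convex generating function. Safety only requires $h_{\mathcal U}\ge v_\epsilon$, as stressed by Bertsimas, Gupta and Kallus [2], so other sets may do better. Jiang and Xie [12] improve on CVaR by algorithms that use the objective function. Deo and Murthy [7] study the loss of CVaR as $\epsilon\to0$ for a fixed model with regular tails.

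For a single product law, quantiles of sums have been estimated through truncated moment generating functions by Hahn and Klass [9], Hitczenko and Montgomery-Smith [10], and Klass and Nowicki [13]. We borrow their use of truncation and tilting. Their estimates allow the risk level to change and do not address convexity in $\boldsymbol y$. We know of no earlier result that identifies the best factor of a convex approximation in our setting.

Our contributions, all under Assumption A below, are as follows.

1. We prove that the best worst case factor tends to 2 as $\epsilon\to0$. The lower bound applies to every convex safe approximation, and the upper bound is attained by an explicit uncertainty set.
2. We show that the best worst case factor of CVaR based sets is asymptotically between $67/33$ and 3. The particular set of [5] can lose $\sqrt{(1-\epsilon)/(2\epsilon\ln(1/\epsilon))}$.
3. For $\epsilon\le0.01$, we obtain the factor 12 for a simple CVaR bound, and the factor 10 for the exactly evaluated scaled CVaR of a joint chance constraint with positive margins.

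Section 2 treats individual chance constraints. Section 3 treats joint constraints and moderate risk levels, and Section 4 concludes.

**Notations** Primitive uncertainties carry a tilde. We write $X_j=y_j\tilde z_j$, $S=\sum_jX_j$ and $L=\ln(1/\epsilon)$. As in [5], CVaR is $\rho_{1-q}(X)=\inf_\beta\{\beta+\mathrm E(X-\beta)^+/q\}$, the mean of the upper $q$-tail of $X$. The convex order $\xi\preceq X$ means that $\mathrm E\xi=\mathrm EX$ and $\mathrm E(\xi-x)^+\le\mathrm E(X-x)^+$ for all $x$. "Small $\epsilon$" means $\epsilon$ below an absolute constant, and constants in $O(\cdot)$ are absolute.

## 2 Individual Chance Constrained Problems

**Assumption A:** $\mathcal F$ consists of all product laws whose $j$th marginal lies in $\mathcal F_j$. Each $\mathcal F_j$ is a nonempty set of zero mean laws. It is closed under mixtures and contains every law that lies below one of its members in the convex order.

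Any collection of conditions $\mathrm E\psi(\tilde z_j)\le b$ with $\psi$ convex defines such a set. This covers Assumption U of [5] with all coordinates independent, when the supports, variances and deviations are read as upper bounds. All five bounds in [5] remain valid under this reading. Assumption A lets us replace the $X_j$ by any independent $\xi_j\preceq X_j$, in particular by zero.

**Remark :** Some assumption of this kind is necessary. If $\tilde z_1,\tilde z_2$ are known to be independent centered Bernoulli($\epsilon$) variables and $\epsilon<1/2$, then $v_\epsilon(\boldsymbol e_1)=v_\epsilon(\boldsymbol e_2)=0<v_\epsilon(\boldsymbol e_1+\boldsymbol e_2)$. No convex approximation then has a finite factor.

### 2.1 Lower bounds on conservatism

All examples in this subsection use only means and supports.

**Theorem 1** *For small $\epsilon$, there is a family satisfying Assumption A for which every convex safe approximation has factor at least $2-O(\epsilon^{1/3})$.*

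**Proof :** Let $N=\lceil1/\epsilon\rceil$ and $q=(\epsilon+2\epsilon^2)/N$. Let $\tilde z_j=\zeta_j-q$, where $\zeta_j$ has any law on $[0,1]$ with mean $q$. Put $\boldsymbol y^k=\boldsymbol 1+N\boldsymbol e_k$ and $\gamma=2\epsilon^{1/3}$.

We have $(\boldsymbol y^k)'\tilde{\boldsymbol z}\le A+B$, where $A=(N+1)\zeta_k$ and $B=\sum_{j\ne k}\zeta_j$. These variables are independent, with means at most $r=(N+1)q=\epsilon+O(\epsilon^2)$. If $A+B>1+2\gamma$, then $A>1+\gamma$, or $B>1+\gamma$, or both exceed $\gamma$. Also $B(B-1)\le\sum\zeta_i\zeta_j$, summed over distinct $i,j\neq k$. Markov's inequality gives

$$\mathrm P(A+B>1+2\gamma)\le\frac r{1+\gamma}+\frac{r^2}\gamma+\frac{r^2}{\gamma^2}=\epsilon\Big(1-\tfrac74\epsilon^{1/3}+O(\epsilon^{2/3})\Big)\le\epsilon .$$

Thus $v_\epsilon(\boldsymbol y^k)\le1+2\gamma$.

The average of the $\boldsymbol y^k$ is $2\cdot\boldsymbol 1$. Under Bernoulli laws, some $\zeta_j$ equals 1 with probability at least $Nq-(Nq)^2/2>\epsilon$. Hence $v_\epsilon(2\cdot\boldsymbol 1)\ge2-2Nq$. A convex set with factor $\kappa$ contains the points $(-\kappa(1+2\gamma),\boldsymbol y^k)$ and their average. Safety therefore requires $\kappa(1+2\gamma)\ge2-2Nq$. ■

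Every set produced by the recipe of [5] from a bound valid on $\mathcal F$ satisfies $h_{\mathcal U}(\boldsymbol y)\ge\sup_{\mathcal F}\rho_{1-\epsilon}(S)$. The next result therefore limits the recipe, however well $\mathrm E((\cdot)^+)$ is bounded.

**Theorem 2** *For small $\epsilon$, there is a family satisfying Assumption A with $N=4$ such that*

$$v_\epsilon(\boldsymbol 1)\le1+3\epsilon^{1/4},\qquad\sup_{\mathcal F}\rho_{1-\epsilon}(\boldsymbol 1'\tilde{\boldsymbol z})\ge\tfrac{67}{33}-O(\epsilon).$$

**Proof :** Let $\tilde z_1=1-W$, where $W\in[\frac13,\frac54]$ has mean 1. For $j=2,3,4$, let $\tilde z_j=\zeta_j-\mathrm E\zeta_j$, where

$$\zeta_2\in[0,\tfrac13],\quad\zeta_3\in[0,\tfrac23],\quad\zeta_4\in[0,1/\epsilon]$$

have means $2\epsilon$, $2\epsilon/9$ and $\epsilon$. Put $S'=1-W+\zeta_2+\zeta_3+\zeta_4=S+29\epsilon/9$.

*The CVaR.* Concentrate each variable on its two endpoints, so that $\mathrm P(W=\frac13)=\frac3{11}$. Then $\mathrm P(S'\ge1)\ge\frac3{11}\cdot6\epsilon>\epsilon$ and $\mathrm P(S'>1)\le\epsilon/3+\epsilon^2<\epsilon$. Thus $\beta=1$ is optimal in the definition of $\rho_{1-\epsilon}(S')$. The event $\zeta_4>0$ and the event $\zeta_4=0$, $\zeta_3=\frac23$, $W=\frac13$ give

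$$\mathrm E(S'-1)^+\ge\epsilon^2\Big(\frac1\epsilon-\frac54\Big)+(1-\epsilon^2)\cdot\frac\epsilon3\cdot\frac3{11}\cdot\frac13=\frac{34}{33}\epsilon-O(\epsilon^2).$$

This proves the second inequality.

*The value-at-risk.* Take any admissible laws. Let $F$ be the distribution function of $W$, and set

$$g_3=\sup_{0<x\le2/3}F(x)/x,\qquad g_4=\sup_{x>0}F(x)/x.$$

We claim that $\frac29g_3+g_4\le1$. The left side is convex in the law of $W$, and that law is a mixture of laws with mean 1 on at most two points. The claim is clear for $W\equiv1$.

Suppose $W\in\{a,b\}$ with $a<1<b$, and let $p=\mathrm P(W=a)=(b-1)/(b-a)$. Then $g_4=\max\{p/a,1/b\}$ and $p/a\le1/(a(5-4a))\le1$. If $a>\frac23$, then $g_3=0$ and the claim holds. Otherwise $g_3=p/a\le\frac9{11}$, so $\frac29g_3+p/a\le1$. Moreover $\frac29\le a(1-a)$, so $\frac29g_3\le(1-a)p\le1-1/b$. The claim follows.

Let $\gamma=\epsilon^{1/4}$. Two of the $\zeta_j$ exceed $\gamma$ with probability $O(\epsilon\gamma^2)$. Outside that event, $S'>1+3\gamma$ forces $\zeta_j>W+\gamma\ge(1+\frac45\gamma)W$ for some $j$, and $j=2$ is impossible. Conditioning on $\zeta_j$ gives

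$$\mathrm P(S'>1+3\gamma)\le\frac{\epsilon(\frac29g_3+g_4)}{1+\frac45\gamma}+O(\epsilon\gamma^2)\le\epsilon.\qquad■$$

The standard tractable bounds can lose much more.

**Proposition 1** *Fix $\epsilon\le1/2$. Over families given by zero means and supports, the supremum of the factor of the set $\mathcal U_1\cap\dots\cap\mathcal U_5$ of [5] is at least $\sqrt{(1-\epsilon)/(2\epsilon L)}$. For the Bernstein approximation of [14] it is infinite.*

**Proof :** Let $\mathcal F_j$ contain all zero mean laws on $[-q,1-q]$, with $q\le1/4$. The smallest valid variance bound is $\sigma^2=q(1-q)$. The smallest valid deviation bounds $\sigma_f,\sigma_b$ are those of the two point law, and $\sigma_b\ge\sigma$. For that law,

$$\ln\mathrm Ee^{\theta\tilde z_j}\ge\max\{0,\ \ln q+3\theta/4\}\qquad(\theta>0).\tag{2}$$

Taking $\theta=2\ln(1/q)$ gives $\sigma_f^2\ge1/(4\ln(1/q))$. Hence $\sigma_f/\sigma\to\infty$ as $q\to0$.

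The sets $\mathcal U_3,\mathcal U_4,\mathcal U_5$ contain all nonnegative vectors of Euclidean norm at most

$$r=\sigma\sqrt{\frac{1-\epsilon}\epsilon},\qquad\sigma_f\sqrt{2L},\qquad\sigma_b\frac{1-\epsilon}\epsilon\sqrt{-2\ln(1-\epsilon)},$$

respectively. Fix $q$ so small that $r$ is the least of these. The sets $\mathcal U_1,\mathcal U_2$ are products of fixed intervals around zero. For $\boldsymbol y=\boldsymbol 1/\sqrt N$ and large $N$, the point $r\boldsymbol y$ thus lies in all five sets, so the support function at $\boldsymbol y$ is at least $r$. Bernstein's inequality gives $v_\epsilon(\boldsymbol y)\le\sigma\sqrt{2L}+L/\sqrt N$. Now let $N\to\infty$.

For the second claim take $N=1$. Markov's inequality gives $v_\epsilon(1)\le q/\epsilon$. By (2), the Bernstein bound $\inf_{\theta>0}(L+\ln\mathrm Ee^{\theta\tilde z_1})/\theta$ is at least $\min\{\frac14,L/(2\ln(1/q))\}$. Let $q\to0$. ■

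### 2.2 Three bounds for independent variables

The first bound shows that a feasible decision has little expected excess in individual coordinates. We state it for several rows, for use in Section 3. Let

$$f(\boldsymbol z)=\max\{0,\boldsymbol a_1'\boldsymbol z,\dots,\boldsymbol a_m'\boldsymbol z\}.\tag{3}$$

In the present section we only need $f(\boldsymbol z)=(\boldsymbol 1'\boldsymbol z)^+$.

**Proposition 2** *Let $Z_1,\dots,Z_N$ have zero mean. Let $0<p\le\frac15$ and $up(1+2p)<d\le u$. Suppose that $\mathrm P(f(\boldsymbol\xi)>u-d)\le p$ for all independent $\xi_j\preceq Z_j$. Then*

$$\sum_j\mathrm E\big(f(\boldsymbol e_j)Z_j-u\big)^+\le up(1+2p).$$

**Proof :** Discard the coordinates with $f(\boldsymbol e_j)=0$ by taking $\xi_j=0$, and rescale the others so that $f(\boldsymbol e_j)=1$. Then $\max_ia_{ij}=1$ for every $j$. If the conclusion fails, we can choose $0\le r_j\le\mathrm E(Z_j-u)^+$ such that $x=\sum_jr_j/u$ satisfies $p(1+2p)<x<d/u$.

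Let $\xi_j$ equal $u$ with probability $r_j/(u+r_j)$, and $-r_j$ otherwise. It has zero mean. For $t\in[-r_j,u]$ we have $\mathrm E(\xi_j-t)^+\le r_j\le\mathrm E(Z_j-t)^+$. For other $t$ we have $\mathrm E(\xi_j-t)^+=(-t)^+\le\mathrm E(Z_j-t)^+$. Thus $\xi_j\preceq Z_j$.

Exactly one $\xi_j$ equals $u$ with probability $x\prod_j(1+r_j/u)^{-1}\ge xe^{-x}$. This exceeds $p$, since $xe^{-x}$ increases on $[0,1]$ and $(1+2p)(1-p-2p^2)\ge1$. On that event, a row with $a_{ij}=1$ shows that $f(\boldsymbol\xi)\ge u-\sum_kr_k>u-d$. This is a contradiction. ■

The second bound is a converse to Chernoff's inequality. It loses the size of one summand. From now on, $\ell=L-\ln L$.

**Proposition 3** *Let $\epsilon$ be small. Let $T_j\le1$ be independent with $\sum_j|\mathrm ET_j|\le2\epsilon$, and suppose $T=\sum_jT_j$ satisfies $\mathrm P(T>1)\le\epsilon$. Put $\Lambda(\lambda)=\ln\mathrm Ee^{\lambda T}$. Then*

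$$\min_{0\le\lambda\le\ell}\{\Lambda(\lambda)-2\lambda\}\le-L+4\ln L.$$

**Proof :** Let $\mathrm P_\lambda$ be the product law with density $e^{\lambda T-\Lambda(\lambda)}$. Whenever $\mathrm P_\lambda(T\le1)\ge\frac12$, we have $\Lambda(\lambda)\le\lambda+\ln2$. If this happens at $\lambda=\ell$, we are done. Otherwise, continuity gives $\lambda\in(0,\ell)$ with $\mathrm P_\lambda(T\le1)=\frac12$. Fix this $\lambda$ and put $U_j=\lambda T_j$, $U=\lambda T$.

The function $k(x)=1-(1+x)e^{-x}$ satisfies $k(x)\ge\frac14\min\{x^2,1\}$ for all $x$, and $k(x)\ge e^{-x}$ for $x\le-2$. By Jensen's inequality, $M_j=\mathrm Ee^{U_j}\ge\frac12$. Hence

$$\sum_j\mathrm E_\lambda k(U_j)=\sum_j\Big(1-\frac{1+\mathrm EU_j}{M_j}\Big)\le\sum_j\big(\ln M_j+2|\mathrm EU_j|\big)\le\ell+\ln 2+4\epsilon L\le L.\tag{4}$$

With $a=\ln(16L)$, it follows that $\sum_j\mathrm P_\lambda(U_j<-a)\le\frac1{16}$.

Let $I=(\lambda,2\lambda+1+a]$. We claim that $\mathrm P_\lambda(U\in I)\ge(272L)^{-2}$. We may assume this probability is below $\frac14$. Put $h(x)=\min\{1,(x-\lambda)^+\}$. Then $h(U)$ equals 0 with probability $\frac12$ and equals 1 with probability at least $\frac14$, so its variance is at least $\frac18$. Let $U^{(j)}$ be $U$ with $U_j$ replaced by an independent copy $U_j'$. The Efron–Stein inequality [3, Theorem 3.1] states that

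$$\mathrm{Var}_\lambda\,h(U)\le\sum_j\mathrm E_\lambda\big[\big((h(U)-h(U^{(j)}))^+\big)^2\big].$$

The $j$th integrand is at most $D_j=\min\{1,(U_j-U_j')^2\}$. It vanishes unless $U>\lambda$ and $U^{(j)}<\lambda+1$. In that case $U<2\lambda+1-U_j'$, so either $U\in I$ or $U_j'<-a$. With $D=\sum_jD_j$, we obtain

$$\tfrac18\le\tfrac1{16}+\mathrm E_\lambda[D\,1_{\{U\in I\}}].$$

By (4), $\mathrm E_\lambda D\le16L$. The $D_j$ are independent and lie in $[0,1]$, so $\mathrm E_\lambda D^2\le(17L)^2$. The Cauchy–Schwarz inequality proves the claim.

Returning to the original law,

$$\epsilon\ge\mathrm P(U\in I)\ge e^{\Lambda(\lambda)-2\lambda-1-a}(272L)^{-2}.$$

Thus $\Lambda(\lambda)-2\lambda\le-L+3\ln L+O(1)$. ■

The third bound controls the lower tail of a nonnegative sum by product events. Such events matter because conditioning on them preserves independence.

**Proposition 4** *Let $W=w+\sum_{i=1}^nA_i$, where $w>0$ and the $A_i\ge0$ are independent. Let $G$ be the supremum of $\mathrm P(E)/\mathrm E[W\mid E]$ over events $E=\bigcap_i\{A_i\le\theta_i\}$ of positive probability. Then $\mathrm P(W\le x)\le Gx$ for all $x\ge0$.*

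**Proof :** We use induction on $n$. For $n=0$ the assertion is $1_{\{w\le x\}}\le x/w$.

For $n\ge1$, let $E_1=\{w+A_1\le x\}$, which contains $\{W\le x\}$. We may assume $\mathrm P(E_1)>0$. Put $w'=\mathrm E[w+A_1\mid E_1]$ and $W'=w'+\sum_{i\ge2}A_i$, and let $G'$ be the supremum associated with $W'$. Given $w+A_1=s\le x$, the event $W\le x$ is the event $W'\le x-s+w'$. By induction,

$$\mathrm P(W\le x)\le G'\,\mathrm E\big[(x-w-A_1+w')1_{E_1}\big]=G'\,\mathrm P(E_1)\,x.$$

For each product event $E'$ in $A_2,\dots,A_n$, we have $\mathrm E[W\mid E_1\cap E']=\mathrm E[W'\mid E']$. Hence $G'\mathrm P(E_1)\le G$. ■

### 2.3 An uncertainty set with asymptotic factor two

For $s>0$, define

$$\phi_s(x)=e^{\min\{x,s\}}-1+e^s(x-s)^+,\qquad\Phi_s(\boldsymbol y,\mu,\boldsymbol c)=\sum_j\Big[c_j+\mu\sup_{\mathcal F_j}\mathrm E\,\phi_s\Big(\frac{X_j-c_j}\mu\Big)\Big].$$

The function $\phi_s$ is convex and increasing, so $\Phi_s$ is jointly convex for $\mu>0$. Also $\phi_s$ is $e^s$-Lipschitz and $\phi_s(x)\le e^x-1$. Given $u>0$, put $T_j=\min\{X_j,u\}$ and $T=\sum_jT_j$. The choice $c_j=\mu\sup_{\mathcal F_j}\ln\mathrm Ee^{T_j/\mu}\ge0$ then yields

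$$\Phi_s(\boldsymbol y,\mu,\boldsymbol c)\le\mu\sup_{\mathcal F}\ln\mathrm Ee^{T/\mu}+e^s\sup_{\mathcal F}\sum_j\mathrm E(X_j-u)^+.\tag{5}$$

**Definition 1** *Let $\delta=5\sqrt{(\ln L)/L}$. The set $\mathcal C_\epsilon$ consists of all $\boldsymbol y$ satisfying the following two conditions.*

**(C1)** *There are $\mu\ge1/\ell$ and $\boldsymbol c\ge\boldsymbol 0$ with $\Phi_\ell(\boldsymbol y,\mu,\boldsymbol c)+\mu(L+\ln L)\le2+\delta$.*

**(C2)** *For every $\mathrm P\in\mathcal F$ and all $q_j\in\{e^{-k\delta/N}:k=0,1,\dots\}$ with $Q=\prod_jq_j\ge\delta/2$,*

$$\sum_j\rho_{1-q_j}(X_j)+\frac Q\epsilon\sum_j\mathrm E(X_j-1)^+\le1+\delta.$$

*The associated uncertainty set is $\mathcal U^*(\epsilon)=\{\boldsymbol z:\ \boldsymbol y'\boldsymbol z\le2+7\delta\ \ \forall\boldsymbol y\in\mathcal C_\epsilon\}$.*

Both conditions are convex in $\boldsymbol y$. Condition (C1) controls violations caused by summands of size at most 1. Condition (C2) controls violations caused by one large summand, including those in which the other summands have already used part of the margin.

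**Theorem 3** *Under Assumption A and for small $\epsilon$, uniformly in $N$ and $\mathcal F$,*

$$v_\epsilon(\boldsymbol y)\le h_{\mathcal U^*(\epsilon)}(\boldsymbol y)\le\frac{2+7\delta}{1-\delta}\,v_\epsilon(\boldsymbol y)\qquad\forall\,\boldsymbol y.$$

**Proof :** We show that

$$\{v_\epsilon\le1-\delta\}\subseteq\mathcal C_\epsilon\subseteq\{v_\epsilon\le2+7\delta\}.\tag{6}$$

The set on the right is closed by Fatou's lemma. By the bipolar theorem, $\{h_{\mathcal U^*(\epsilon)}\le2+7\delta\}$ is the closure of $\mathcal C_\epsilon$. The theorem therefore follows from (6) by homogeneity.

Throughout, $T_j=\min\{X_j,1\}$ and $J_j=(X_j-1)^+$. Their sums are $T$ and $J$, and $R=\mathrm EJ$.

*Step 1: $v_\epsilon(\boldsymbol y)\le1-\delta$ implies (C2).* Fix $\mathrm P$ and the $q_j$. Let $E_j$ be an upper tail event of $X_j$ with probability $q_j$, randomizing independently at an atom if necessary. Put $t_j=\mathrm E[X_j\mid E_j]=\rho_{1-q_j}(X_j)\ge0$ and $t=\sum_jt_j$. Let $Z_j$ have the law of $X_j-t_j$ given $E_j$.

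Take independent $\xi_j\preceq Z_j$. Replacing the conditional law of $X_j$ on $E_j$ by the law of $t_j+\xi_j$ lowers $X_j$ in the convex order. Therefore

$$Q\cdot\mathrm P\Big(t+\sum_j\xi_j>1-\delta\Big)\le\epsilon.$$

Taking $\xi_j=0$ shows that $t\le1-\delta$, because $Q>\epsilon$. Proposition 2 now applies with $u=1-t$, $d=\delta$ and $p=\epsilon/Q\le2\epsilon/\delta$. Since $t_j+u\le1$ and $E_j$ is an upper tail event,

$$R\le\sum_j\mathrm E[J_j\mid E_j]\le\sum_j\mathrm E(Z_j-u)^+\le(1-t)\frac\epsilon Q\Big(1+\frac{4\epsilon}\delta\Big).$$

Thus $t+QR/\epsilon\le1+4\epsilon/\delta\le1+\delta$.

Taking all $q_j=1$, we note that (C2) always implies

$$R\le(1+\delta)\epsilon\le2\epsilon.\tag{7}$$

*Step 2: $v_\epsilon(\boldsymbol y)\le1-\delta$ implies (C1).* We have $T\le S$ and $\mathrm ET_j=-\mathrm EJ_j$. So Proposition 3 applies to every law in $\mathcal F$.

The function $\sum_j\ln\mathrm Ee^{\lambda T_j}-2\lambda$ is continuous and convex in $\lambda$ on the compact interval $[0,\ell]$. It is concave in the tuple of marginals, which ranges over a convex set. Under these conditions Fan's minimax theorem [8] allows the minimum and supremum to be exchanged. Hence a single $\lambda\in[0,\ell]$ satisfies

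$$\sup_{\mathcal F}\ln\mathrm Ee^{\lambda T}\le2\lambda-L+4\ln L.\tag{8}$$

The left side is nonnegative, so $\lambda\ge L/3$. Put $\mu=1/\lambda\in[1/\ell,3/L]$. By (5), (7) and (8),

$$\Phi_\ell(\boldsymbol y,\mu,\boldsymbol c)+\mu(L+\ln L)\le2+5\mu\ln L+2/L\le2+\delta.$$

This proves the first inclusion in (6).

*Step 3: consequences of (C1).* For the second inclusion, fix $\boldsymbol y\in\mathcal C_\epsilon$, a pair $(\mu,\boldsymbol c)$ as in (C1), and $\mathrm P\in\mathcal F$. Put $b_j=\mu\ln\mathrm Ee^{T_j/\mu}\ge-\mathrm EJ_j$. Since $(T_j-c_j)/\mu\le\ell$, the $j$th term of $\Phi_\ell$ is at least

$$c_j+\mu\big(e^{(b_j-c_j)/\mu}-1\big)\ge b_j.$$

Thus $\sum_jb_j+\mu(L+\ln L)\le2+\delta$. Using $\mu\ge1/\ell$, (7) and Chernoff's inequality, we get

$$\sum_jb_j\le1+\delta,\qquad\mu\le3/L,\qquad\mathrm P(T>2+\delta)\le\epsilon/L.\tag{9}$$

If $R=0$, then $S=T$ and we are done. Assume $R>0$.

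*Step 4: the margin left by the other summands.* Fix $j$. In this step, sums run over $i\ne j$. Put $Y_i=(b_i-T_i)/\mu$, so that $\mathrm Ee^{-Y_i}=1$. Define $g(x)=x$ for $x\le0$ and $g(x)=1-e^{-x}$ for $x>0$. Both $g(x)$ and $x-g(x)$ are nondecreasing, and the latter is nonnegative. Also $g(x)\ge1-e^{-x}$, so $\mathrm Eg(Y_i)\ge0$. Set

$$\Delta_j=\mu\sum_i\big(g(Y_i)-\mathrm Eg(Y_i)\big),\qquad W_j=1+3\delta-\sum_iT_i-\Delta_j.$$

We first bound the lower tail of $\Delta_j$. For $\theta\in[0,1]$,

$$e^{-\theta g(x)}-1+\theta g(x)\le\theta^2(e^{-x}-1+x).$$

For $x\le0$ this follows from the power series. For $x>0$ the left side is at most $\theta^2g(x)^2/2$, and $g(x)^2/2\le e^{-x}-1+x$ by differentiation. Taking expectations and using $\ln x\le x-1$ gives

$$\ln\mathrm Ee^{-\theta(g(Y_i)-\mathrm Eg(Y_i))}\le\theta^2\,\mathrm EY_i.$$

By (7) and (9), $\sum_ib_i\le1+2\delta$ and $\mu\sum_i\mathrm EY_i\le2$. Chernoff's inequality with $\theta=\delta/4$ yields

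$$\mathrm P(\Delta_j<-\delta)\le e^{-\delta^2/(8\mu)}\le1/L.\tag{10}$$

Next, write

$$W_j=\Big(1+3\delta-\sum_ib_i+\mu\sum_i\mathrm Eg(Y_i)\Big)+\sum_iA_i,\qquad A_i=\mu\big(Y_i-g(Y_i)\big)\ge0.$$

The constant in parentheses is at least $\delta$, so Proposition 4 applies. Consider an event $E=\bigcap_i\{A_i\le\theta_i\}$, whose factors have probabilities $q_i>0$ with product $Q$. Each factor is an upper tail event of $X_i$, and $g(Y_i)$ is nonincreasing in $X_i$. Hence $\mathrm E[\Delta_j\mid E]\le0$, and

$$\mathrm E[W_j\mid E]\ge1+3\delta-\sum_i\rho_{1-q_i}(X_i).$$

If $Q\ge\delta$, round each $q_i$ down to the grid in (C2) and set $q_j=1$. The tail means do not decrease, and the product remains at least $e^{-\delta}Q\ge\delta/2$. So (C2) gives $\mathrm E[W_j\mid E]\ge e^{-\delta}QR/\epsilon$. If $Q<\delta$, then $\mathrm E[W_j\mid E]\ge\delta>Q$. Proposition 4 therefore gives

$$\mathrm P(W_j\le x)\le\Gamma x\quad(x\ge0),\qquad\Gamma=\max\{1,e^\delta\epsilon/R\}.\tag{11}$$

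By (7), $\Gamma R\le e^\delta\epsilon$.

*Step 5: the violation probability.* We have $J(J-\max_jJ_j)\le\sum_{i\ne k}J_iJ_k$, and the right side has mean at most $R^2$. Hence

$$\mathrm P\big(J-\max_jJ_j>\delta\big)\le4\epsilon^2/\delta^2.$$

Suppose that $S>2+7\delta$, while $T\le2+\delta$ and $J-\max_jJ_j\le\delta$. For a maximizing index $j$, we then have $J_j>5\delta$ and $S\le\sum_{i\ne j}T_i+1+J_j+\delta$. It follows that $W_j+\Delta_j<J_j-3\delta$. So either $\Delta_j<-\delta$ or $W_j<J_j-2\delta$.

The variable $J_j$ is independent of $(W_j,\Delta_j)$. By (10), the first alternative contributes at most

$$\sum_j\mathrm P(J_j>5\delta)/L\le\epsilon/(\delta L).$$

For $x\ge0$ we have $\min\{1,\Gamma(x-2\delta)^+\}\le\Gamma x/(1+2\delta\Gamma)\le\Gamma x/(1+2\delta)$. By (11), the second alternative contributes at most $\Gamma R/(1+2\delta)$. Altogether,

$$\mathrm P(S>2+7\delta)\le\epsilon\Big(\frac1L+\frac{4\epsilon}{\delta^2}+\frac1{\delta L}+\frac{e^\delta}{1+2\delta}\Big).$$

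Since $\delta^2L=25\ln L$, the first three terms are $o(\delta)$. The last is $1-\delta+O(\delta^2)$. The bound is at most $\epsilon$ for small $\epsilon$, which proves (6). ■

Theorems 1 and 3 give our main conclusion.

**Corollary 1** *Let $\kappa^*(\epsilon)$ be the supremum, over all $N$ and all families satisfying Assumption A, of the best factor of a convex safe approximation of (1). For small $\epsilon$,*

$$2-O(\epsilon^{1/3})\le\kappa^*(\epsilon)\le2+O\Big(\sqrt{\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}}\Big).$$

**Remark :** Condition (C2) has a compact description. The product $Q$ takes $K=O((N/\delta)\ln(1/\delta))$ values. For each value, the supremum of the left side is the length of a longest path in a graph with $N+1$ layers of $K$ nodes. Each arc length is a convex function of one coordinate $y_j$, defined by a supremum over $\mathcal F_j$ alone. Node potentials thus express (C2) through $O(NK^3)$ convex inequalities, a number polynomial in $N$ and $L$. We do not claim second-order cone representability.

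### 2.4 A simpler bound on CVaR

Define the convex, positively homogeneous function

$$\bar\eta_\epsilon(\boldsymbol y)\triangleq\inf_{\mu>0,\,\boldsymbol c}\{\mu L+\Phi_L(\boldsymbol y,\mu,\boldsymbol c)\}.$$

**Theorem 4** *Under Assumption A, $v_\epsilon(\boldsymbol y)\le\sup_{\mathcal F}\rho_{1-\epsilon}(S)\le\bar\eta_\epsilon(\boldsymbol y)$ for all $\epsilon\in(0,1)$. For small $\epsilon$, $\bar\eta_\epsilon(\boldsymbol y)\le(3+O(\delta))\,v_\epsilon(\boldsymbol y)$.*

**Proof :** The first inequality holds because CVaR dominates both the quantile and the mean. For the second, fix $\mu$, $\boldsymbol c$ and $\mathrm P$. Put $T_j=\min\{X_j,c_j+\mu L\}$ and $T=\sum_jT_j$. The definition of $\phi_L$ and the inequality $e^x-1\ge x$ give

$$\mu L+\Phi_L(\boldsymbol y,\mu,\boldsymbol c)\ge\mu\big(L+\ln\mathrm Ee^{T/\mu}\big)+\mathrm E(S-T)/\epsilon.$$

The first term is at least $\rho_{1-\epsilon}(T)$, since $x^+\le\mu e^{x/\mu-1}$. The second is at least $\rho_{1-\epsilon}(S-T)$, since $S\ge T$. Subadditivity of CVaR proves the inequality.

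If $v_\epsilon(\boldsymbol y)\le1-\delta$, then (5) with $u=1$ and $s=L$, together with (7) and (8), gives $\bar\eta_\epsilon(\boldsymbol y)\le3+\delta+12(\ln L)/L$. Homogeneity completes the proof. ■

## 3 Joint Chance Constrained Problems

For the joint constraint

$$\mathrm P\big(y_i^0+\boldsymbol y_i'\tilde{\boldsymbol z}\le0,\ i=1,\dots,m\big)\ge1-\epsilon\qquad\forall\,\mathrm P\in\mathcal F,\tag{12}$$

the method of [5] has two stages. It first requires the CVaR of $\max_i\alpha_i(y_i^0+\boldsymbol y_i'\tilde{\boldsymbol z})$ to be nonpositive, which is safe for every $\boldsymbol\alpha>\boldsymbol 0$. It then bounds this CVaR by a tractable function. We show that the first stage loses only a constant, whatever $m$ and $N$ are. The proof combines Proposition 2 with the stopping argument of Hoffmann-Jørgensen [11].

**Theorem 5** *Suppose Assumption A holds, $\epsilon\le0.01$, and (12) holds with all $y_i^0<0$. Then, with $\alpha_i=1/|y_i^0|$,*

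$$\sup_{\mathcal F}\rho_{1-\epsilon}\Big(\max_i\alpha_i\big(10y_i^0+\boldsymbol y_i'\tilde{\boldsymbol z}\big)\Big)\le0.$$

**Proof :** Define $f$ by (3) with $\boldsymbol a_i=\alpha_i\boldsymbol y_i$. Then $\mathrm P(f(\tilde{\boldsymbol z})>1)\le\epsilon$ on $\mathcal F$, and it suffices to show that $\rho_{1-\epsilon}(f(\tilde{\boldsymbol z}))\le10$. Apply Proposition 2 with $u=1.02$, $d=0.02$ and $p=\epsilon$, first to $(f,\tilde{\boldsymbol z})$ and then to $(f(-\,\cdot),-\tilde{\boldsymbol z})$. Each application gives a bound of at most $1.05\epsilon$, so

$$\sum_j\mathrm E\big(f(\tilde z_j\boldsymbol e_j)-u\big)^+\le2.1\epsilon.$$

In particular, $M=\sup_{\mathcal F}\mathrm Ef(\tilde{\boldsymbol z})$ is finite. Put $\beta=1+2M$.

Let $\tilde{\boldsymbol z}_{\le k}$ and $\tilde{\boldsymbol z}_{>k}$ keep the indicated coordinates and set the others to zero. Their laws belong to $\mathcal F$. Let $\tau$ be the first $k$ with $f(\tilde{\boldsymbol z}_{\le k})>\beta$. On $\{\tau=k\}$, choose the first row with $\boldsymbol a_i'\tilde{\boldsymbol z}_{\le k}>\beta$. Given $\tilde{\boldsymbol z}_{\le k}$, the variable $\boldsymbol a_i'\tilde{\boldsymbol z}_{>k}$ has zero mean, so its expected negative part is at most $M$. It is thus at least $-2M$ with probability at least $\frac12$, and in that case $f(\tilde{\boldsymbol z})>1$. Hence $\mathrm P(\tau<\infty)\le2\epsilon$.

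If $\tau=\infty$, then $f(\tilde{\boldsymbol z})\le\beta$. Otherwise, subadditivity gives $f(\tilde{\boldsymbol z})\le\beta+f(\tilde z_\tau\boldsymbol e_\tau)+f(\tilde{\boldsymbol z}_{>\tau})$. Therefore

$$\mathrm E(f(\tilde{\boldsymbol z})-\beta)^+\le2.1\epsilon+2\epsilon(u+M).$$

It follows that $M\le1+2M\epsilon+2.1\epsilon+2\epsilon(u+M)$. Thus $M\le1.09$ and $\beta\le3.18$. Finally,

$$\rho_{1-\epsilon}(f(\tilde{\boldsymbol z}))\le\beta+2.1+2(u+M)\le9.5.\qquad■$$

The same argument gives an explicit guarantee for the bound of Section 2.4.

**Corollary 2** *Under Assumption A and for $\epsilon\le0.01$, $v_\epsilon(\boldsymbol y)\le\bar\eta_\epsilon(\boldsymbol y)\le12\,v_\epsilon(\boldsymbol y)$.*

**Proof :** The first inequality is in Theorem 4. For the second, suppose $v_\epsilon(\boldsymbol y)\le1$, and use the preceding proof with the single row $\boldsymbol y$. Put $T_j=\min\{X_j,u\}$ and $T=\sum_jT_j$. With probability at least $1-2\epsilon$, no partial sum of the $T_j$ exceeds $\beta$. The first one to do so is at most $\beta+u$. Hence the finite quantity $H=\sup_{\mathcal F}\mathrm Ee^{\lambda T}$ satisfies

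$$H\le e^{\lambda\beta}+2\epsilon e^{\lambda(\beta+u)}H.$$

Choosing $\lambda=(L-\ln4)/(\beta+u)$ gives $H\le2e^{\lambda\beta}$. By (5) with $\mu=1/\lambda$,

$$\bar\eta_\epsilon(\boldsymbol y)\le\beta+(\beta+u)\frac{L+\ln2}{L-\ln4}+1.05\le3.18+4.2\cdot1.65+1.05<12.\qquad■$$

**Remark :** At $\epsilon=10^{-4}$, the lower bound of Proposition 1 for the set of [5] already exceeds 23.

## 4 Conclusion

Under Assumption A, the worst case price of a convex safe approximation of an individual chance constraint tends to a factor of two in the safety margin as $\epsilon\to0$. The passage from CVaR to an uncertainty set is within a constant of this optimum but does not reach it. The much larger loss of the set in [5] comes from its particular bounds on $\mathrm E((\cdot)^+)$.

The factor two is an asymptotic statement, and our proof needs risk levels far smaller than those used in practice. At practical levels, our guarantees are Theorem 5 and Corollary 2. The exact asymptotic factor of CVaR in $[67/33,3]$ remains open, as does the best factor for joint constraints.

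## References

[1] A. Ben-Tal, L. El Ghaoui, A. Nemirovski (2009): *Robust Optimization*, Princeton University Press.

[2] D. Bertsimas, V. Gupta, N. Kallus (2018): Data-driven robust optimization, *Math. Programming*, 167, 235-292.

[3] S. Boucheron, G. Lugosi, P. Massart (2013): *Concentration Inequalities*, Oxford University Press.

[4] W. Chen, M. Sim (2009): Goal-driven optimization, *Operations Research*, 57, 342-357.

[5] W. Chen, M. Sim, J. Sun, C.-P. Teo (2010): From CVaR to uncertainty set: implications in joint chance-constrained optimization, *Operations Research*, 58, 470-485.

[6] X. Chen, M. Sim, P. Sun (2007): A robust optimization perspective on stochastic programming, *Operations Research*, 55, 1058-1071.

[7] A. Deo, K. Murthy (2025): The scaling behaviors in achieving high reliability via chance-constrained optimization, arXiv:2504.07728.

[8] K. Fan (1953): Minimax theorems, *Proc. National Academy of Sciences*, 39, 42-47.

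[9] M. G. Hahn, M. J. Klass (1997): Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound, *Annals of Probability*, 25, 1451-1470.

[10] P. Hitczenko, S. Montgomery-Smith (2001): Measuring the magnitude of sums of independent random variables, *Annals of Probability*, 29, 447-466.

[11] J. Hoffmann-Jørgensen (1974): Sums of independent Banach space valued random variables, *Studia Mathematica*, 52, 159-186.

[12] N. Jiang, W. Xie (2020): ALSO-X and ALSO-X+: better convex approximations for chance constrained programs, arXiv:2012.04763.

[13] M. J. Klass, K. Nowicki (2007): Uniformly accurate quantile bounds via the truncated moment generating function: the symmetric case, *Electronic Journal of Probability*, 12, 1276-1298.

[14] A. Nemirovski, A. Shapiro (2006): Convex approximations of chance constrained programs, *SIAM Journal on Optimization*, 17, 969-996.

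[15] S. Pesenti, Q. Wang, R. Wang (2020): Optimizing distortion riskmetrics with distributional uncertainty, preprint.

[16] S. Zymler, D. Kuhn, B. Rustem (2013): Distributionally robust joint chance constraints with second-order moment information, *Math. Programming*, 137, 167-198.
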